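\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\tO}{\widetilde O}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{The exact maximin power of identification-robust LATE tests\\ with sparse Gaussian controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power an identification-robust test for the local average treatment effect (LATE) must give up when the sparsity condition of Ma (2023) just fails. The propensity score and first stage are logit and the reduced form is linear. There are $p=N^{\nu+o(1)}$ independent standard normal controls, $\nu>1$, acting through a bounded number of indices that involve $s\asymp\sqrt N/\log N$ of them. We show that the asymptotic maximin power equals that of a unit-variance normal mean problem with an unknown bias of at most $c(\nu)\,s\log(p/N)/\sqrt N$. The constant $c(\nu)$ solves an extremal problem for subharmonic functions. It tends to $2/\pi$ as $\nu\downarrow1$ and to $1$ as $\nu\to\infty$. The bound holds under both weak and strong identification, and a corrected Anderson--Rubin test that knows $s$ attains it. The same constant gives the maximin power of a first-stage pretest.
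\end{abstract}

\section{Introduction}
We find the largest worst-case power, including its constant, that a uniformly valid test for the LATE can have at the boundary of sparse inference. The result consists of a bound for all tests and a test that attains it. Both are proved for independent Gaussian controls of polynomial dimension. The bound therefore applies to every larger model as well.

Our starting point is the orthogonalized Anderson--Rubin (AR) test of Ma (2023). That paper allows any ratio of the number of controls $p$ to the sample size $N$, and any instrument strength. It reports the same size and power as if the nuisance functions were known. For Gaussian controls, its restriction on the number $s$ of relevant controls is $s\log p=o(\sqrt N)$. It also notes that no clear way to pretest instrument strength is available in this setting. We ask what is lost when the restriction fails, how the loss depends on $p/N$, and how strong an instrument must be before a pretest can detect it.

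One number answers these questions. In the Gaussian model of Section \ref{sec:theory}, with $p=N^{\nu+o(1)}$ and $1<\nu<\infty$, let
\[
\tau=\lim_{N\to\infty}\;c(\nu)\,\frac{s\log(p/N)}{\sqrt N}\in(0,\infty).
\]
The best test then behaves as if it observed the standardized AR statistic plus an unknown bias in $[-\tau,\tau]$. Against alternatives within $2\tau$ standard units of the null, no valid test has worst-case power above its level. At $\tau=1$, alternatives that a 5\% test would detect with probability $0.80$ given the nuisance functions can be detected with probability only about $0.20$.

Neither standard argument gives $c(\nu)$. Lower bounds usually plant confounders too weak to be detected, which for $\nu\le2$ yields the constant $1/2$. Upper bounds usually correct for the controls that pass a threshold, which yields $1$. We prove that $2/\pi\le c(\nu)<1$ and that both ends are approached. Detectable confounders can still be disguised by a negligible number of other controls. In the opposite direction, a suitable correction recovers controls that lie below the usual threshold.

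\subsection{Relations to the Literature}
The score in Ma (2023) is the orthogonal LATE score of Chernozhukov et al.\ (2018). Smucler, Lanni and Masip (2025) show that inverting it gives confidence sets of optimal diameter at fixed laws. Lee (2024) derives power bounds for weakly identified semiparametric models. These results concern settings in which nuisance estimation is asymptotically negligible.

The closest work gives rates. In sparse linear regression, Cai and Guo (2017) and Javanmard and Montanari (2018) show that an error of order $s\log p/N$ is unavoidable, and Xie and Huang (2026) treat general linear functionals. Collier, Comminges and Tsybakov (2017) obtain the order $s\log(1+p/s^2)$ for a sparse quadratic functional by thresholding, and Verzelen and Gassiat (2018) study its regression analogue. The order of $\tau$ is what these papers suggest. Our contribution is the constant and the resulting power function, which to our knowledge were unknown in linear regression too. Exact constants are known for the different problem of detecting a sparse signal (Ingster, 1997; Donoho and Jin, 2004; Ingster, Tsybakov and Verzelen, 2010).

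Our critical value is the bias-aware one of Donoho (1994) and Armstrong and Koles\'ar (2018). Noack and Rothe (2024) combine it with AR inversion, and Freeman (2026) studies the local power lost under a given bias bound. Here the task is to find the smallest achievable bias bound.

Estimating the second-order bias of an orthogonal score follows Robins et al.\ (2008). The duality between nearly unbiased estimators and indistinguishable priors appears in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) develop it in general and evaluate such problems by complex analysis.

\subsection{Outline}
Section \ref{sec:overview} defines the constant and the test. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:lemmas} collects the lemmas, and Appendix \ref{app:proofs} contains the proofs.

\section{Overview}\label{sec:overview}
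\subsection{Notation and Target Parameter}
We observe $N$ i.i.d.\ copies of $(Y,D,Z,X)$, with binary treatment $D$, binary instrument $Z$ and controls $X\in\R^p$. With $\Lambda$ the logistic distribution function, the specification of Ma (2023) is
\begin{equation}\label{eq:model}
\begin{gathered}
q(X):=\E[Z|X]=\Lambda(\gamma_0+X'\gamma),\qquad \E[D|Z,X]=\Lambda(\xi_0+bZ+X'\xi),\\
\E[Y|Z,X]=\beta_0+aZ+X'\beta .
\end{gathered}
\end{equation}
Let $B$ be the complier share and $\theta=a/B$ the LATE. To test $\theta=\theta_0$ we use the response $R=Y-\theta_0D$. To test instrument relevance we use $R=D$.

Throughout, $L=\log N$ and $\zeta$ is standard normal, with density $\phi$ and distribution function $\Phi$. The constant $C$ does not depend on $N$ and may change between appearances.

\subsection{The Orthogonal Score and the Bias Constant}
Write $g(Z,X)=\E[R|Z,X]$ and
\[
r=R-g(Z,X),\qquad t=\frac{Z}{q(X)}-\frac{1-Z}{1-q(X)},\qquad w=(|t|-1)\,r .
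\]
The orthogonal score is $\psi=g(1,X)-g(0,X)+tr$. Its mean $A=\E\psi$ is $B(\theta-\theta_0)$ for the first response and $B$ for the second. In both cases the null hypothesis is $A=0$. Put
\[
\Omega=\operatorname{Var}(\psi),\qquad \Gamma^2=\E[t^2]\,\E[w^2],\qquad \sigma^2=\max\{\Omega,\Gamma^2\}.
\]
Here $\sqrt\Omega$ scales the sampling error and $\Gamma$ scales the bias. We call the instrument \emph{balanced} if $(\gamma_0,\gamma)\to0$. In that case $|t|\to2$, so $\sigma^2=\Omega+o(1)$.

For $\ell>0$ and $m\ge0$, call a subharmonic function $u$ on $\C$ \emph{$(\ell,m)$-admissible} if
\begin{equation}\label{eq:adm}
u\le0\ \text{ on }\R,\qquad u(x+iy)\le \frac{y^2}{2}+\min\Big\{\frac{x^2}{2}-\ell,\;m\Big\}\ \text{ on }\C .
\end{equation}
Let $\lambda_*(\ell,m)$ be the infimum of all $\lambda>0$ at which some admissible function vanishes. The bias constant is
\begin{equation}\label{eq:c}
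c(\nu)=\frac{\lambda_*(\ell,m)^2}{4\ell}\qquad\text{at}\qquad \ell=\frac{\nu-1}{2},\quad m=\frac14 .
\end{equation}

To read \eqref{eq:adm}, suppose that a function $F$ is applied to the $t$-statistic of every control. Let $f$ be the entire extension of $x\mapsto\E F(x+\zeta)$, and think of $u(z)$ as $L^{-1}\log|f(\sqrt Lz)|$. The bound involving $\ell$ limits the noise from the irrelevant controls, and the bound involving $m$ limits the noise from the relevant ones. The bound on $\R$ prevents overcorrection. Thus $\lambda_*\sqrt L$ is the weakest signal to which a correction can respond.

\subsection{Inference Procedure}
The procedure uses a function $F_N$ constructed in Lemma \ref{lem:kernel}. For $\tau\ge0$ and a level $\alpha\in(0,1)$, define $\cv(\tau)$ and $\Pi_\tau$ by
\[
P\{|\zeta+\tau|>\cv(\tau)\}=\alpha,\qquad \Pi_\tau(h)=P\{|\zeta+h|>\cv(\tau)\}.
\]

\begin{algorithm}[Corrected orthogonalized AR test]\label{alg}\ \\
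Step 1. Use the first $\lfloor N/L\rfloor$ observations to fit \eqref{eq:model} as in Lemma \ref{lem:pilot}. Let $\hat S$ be the set of selected controls.\\
Step 2. On the other $n$ observations, with sample mean $\En$, compute the plug-in values $\hat\psi_i,\hat t_i,\hat w_i$. Let $\hat\Omega$ be the sample variance of $\hat\psi$. Set $\hat\sigma_t^2=\En\hat t^2$, $\hat\sigma_w^2=\En\hat w^2$ and $\hat\Gamma=\hat\sigma_t\hat\sigma_w$.\\
Step 3. Form $\epsilon_i^\pm=\hat t_i/\hat\sigma_t\pm\hat w_i/\hat\sigma_w$ and $T^\pm=\sum_iX_i\epsilon^\pm_i/\|\epsilon^\pm\|$. Compute
\[
H^\pm=\sum_{j\in\hat S}\{(T_j^\pm)^2-1\}+\sum_{j\notin\hat S}F_N(T_j^\pm),\qquad
\tilde A=\En\hat\psi-\En\hat t\;\En\hat w-\frac{\hat\Gamma}{2n}(H^+-H^-).
\]
Step 4. Reject when $\sqrt N|\tilde A|/\hat\Omega^{1/2}>\cv(\tau\hat\Gamma/\hat\Omega^{1/2})$.
\end{algorithm}

\section{Theory}\label{sec:theory}
We first state the model, then the bound, and then its attainment. Fix $\theta_0$ and a constant $C_0$ that is sufficiently large given $\theta_0$. Let $\mathcal P_N(s)$ be the set of laws satisfying the next assumption.

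\begin{assumption}[Model]\label{a:model}\
\begin{enumerate}[(i)]
\item The instrument satisfies independence given $X$, exclusion and monotonicity.
\item $X\sim N(0,I_p)$, and \eqref{eq:model} holds. The full coefficient vector of each equation has Euclidean norm at most $C_0$.
\item There are a set $S$ with $|S|\le s$ and a subspace $\mathcal U_0\ni\gamma,\xi,\beta$ of vectors supported on $S$, with $\dim\mathcal U_0\le C_0$. The law of $(Y,D,Z)$ given $X$ depends only on the projection of $X$ on $\mathcal U_0$.
\item $\E Y^6\le C_0$ and $\E r^2\ge1/C_0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Growth]\label{a:growth}
$\log p/\log N\to\nu\in(1,\infty)$ and $c(\nu)s\log(p/N)/\sqrt N\to\tau\in(0,\infty)$.
\end{assumption}

Assumption \ref{a:model} places no lower bound on the complier share. Part (iii) allows heteroskedasticity and heterogeneous effects of unknown form in a few sparse indices. By \eqref{eq:c}, Assumption \ref{a:growth} implies $s\lambda_*^2L/(2\sqrt N)\to\tau$.

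A sequence of possibly randomized tests $\Psi_N$ is \emph{valid} if $\limsup_N\sup\E_P\Psi_N\le\alpha$, where the supremum is over $P\in\mathcal P_N(s)$ with $A=0$. For $\mu>0$ and $\rho\in(0,1]$, the alternatives are
\[
\mathcal A_N(\mu,\rho)=\{P\in\mathcal P_N(\rho s):\ \sqrt N|A|\ge\mu\sigma\}.
\]
For a balanced instrument, $NA^2/\sigma^2$ is asymptotically the noncentrality parameter in Proposition 1 of Ma (2023). The power reported there at distance $\mu$ is $\Pi_0(\mu)$.

\begin{theorem}[Power bound]\label{thm:lower}
Let $R=Y-\theta_0D$, and suppose Assumptions \ref{a:model} and \ref{a:growth} hold. Every valid test satisfies
\[
\limsup_{N\to\infty}\ \inf_{P\in\mathcal A_N(\mu,\rho)}\E_P\Psi_N\le\Pi_\tau\big(\max\{\mu-\rho\tau,\ \tau\}\big).
\]
Let $B_N$ be any sequence with $2(\mu+2\tau+1)/\sqrt N\le B_N\le1/2$. The bound still holds when both hypotheses are restricted to $\gamma_0=0$, $\|\gamma\|\le CN^{-1/4}$ and $|B-B_N|\le C/N$, for a large enough $C$.
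\end{theorem}
\begin{proof}See Appendix \ref{pf:lower}.\end{proof}

The right side equals $\alpha$ for $\mu\le(1+\rho)\tau$, and it is always below $\Pi_0(\mu)$. Hence, for $\nu>1$, no test keeps both the size and the power in Ma (2023) if $s\log p=o(\sqrt N)$ is relaxed to $s\log p=O(\sqrt N)$.

\begin{remark}
Gaussian controls do not satisfy strict overlap unless $\gamma=0$, but this plays no part in the bound. Conditioning each least favorable law on $|X'\gamma|\le1$ restores strict overlap and preserves \eqref{eq:model} and the LATE. It changes the law of the sample by $o(1)$ in total variation.
\end{remark}

\begin{theorem}[Attainment]\label{thm:upper}
Let $R=Y-\theta_0D$, and suppose Assumptions \ref{a:model} and \ref{a:growth} hold. The test in Algorithm \ref{alg} is valid. For every $\rho\in(0,1]$ and $\mu\ge(1+\rho)\tau$, it satisfies
\[
\lim_{N\to\infty}\ \inf_{P\in\mathcal A_N(\mu,\rho)}\E_P\Psi_N=\Pi_\tau(\mu-\rho\tau).
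\]
\end{theorem}
\begin{proof}See Appendix \ref{pf:upper}.\end{proof}

The test does not use $\mu$, $\rho$ or the instrument strength. The next result evaluates the constant.

\begin{proposition}[The constant]\label{prop:c}
The function $c$ is nondecreasing on $(1,\infty)$, and
\[
\frac2\pi\le c(\nu)<1,\qquad \lim_{\nu\downarrow1}c(\nu)=\frac2\pi,\qquad \sqrt{c(\nu)}\ge1-\frac1{2\sqrt{\nu-1}} .
\]
\end{proposition}
\begin{proof}See Appendix \ref{pf:c}.\end{proof}

Finally we turn to pretesting, which is a one-sided problem because of monotonicity.

\begin{proposition}[First-stage pretest]\label{prop:pre}
Let $R=D$, and suppose Assumptions \ref{a:model} and \ref{a:growth} hold. The largest limiting worst-case power over $\mathcal A_N(\mu,\rho)$ of a valid test of $B=0$ is
\[
\Phi\big(\{\mu-(1+\rho)\tau\}_+-z_{1-\alpha}\big),\qquad z_{1-\alpha}=\Phi^{-1}(1-\alpha).
\]
For $\mu\ge(1+\rho)\tau$, it is attained by rejecting when $\sqrt N\tilde A>\tau\hat\Gamma+z_{1-\alpha}\hat\Omega^{1/2}$.
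\end{proposition}
\begin{proof}See Appendix \ref{pf:pre}.\end{proof}

With $\rho=1$, a pretest is therefore informative exactly when the first-stage noncentrality $NB^2/\sigma^2$ exceeds $4c(\nu)^2s^2\log^2(p/N)/N$ in the limit. No fixed cutoff for it works across sparsity levels.

\section{Conclusion}\label{sec:conclusion}
With independent Gaussian controls of polynomial dimension, the cost of not knowing which controls matter is a bias of $c(\nu)s\log(p/N)/\sqrt N$ standard units at the sparsity boundary. The cost is the same under weak and strong identification.

The result has three limits. First, attainment uses the Gaussian design and the index structure, and unknown correlated designs may cost more. Second, optimality is in the maximin sense, with balanced instruments least favorable; we do not claim it at each unbalanced law. Third, $F_N$ and the intermediate values of $c(\nu)$ are not given in closed form, and we make no claim about finite samples.

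\appendix
\section*{Appendix}
\section{Useful Lemmas}\label{app:lemmas}
We use four classical facts.
\begin{enumerate}[(F1)]
\item A subharmonic function that is bounded above on a plane domain with nonpolar boundary, and has upper limit at most $0$ at each finite boundary point, is at most $0$. If a subharmonic function is bounded above on a vertical strip, its supremum over vertical lines is convex (Ransford, 1995).
\item Let $u_k$ be subharmonic on $\C$, locally uniformly bounded above, and bounded below at one point. A subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$, and along it $\limsup u_k\le u$ everywhere (H\"ormander, 1983, Theorem 4.1.9).
\item If $\varphi$ is smooth on $\C$ with Laplacian at least $2\eta>0$, then $\bar\partial v=k$ has a solution with $\int|v|^2e^{-2\varphi}\le(2/\eta)\int|k|^2e^{-2\varphi}$, whenever the right side is finite (H\"ormander, 1990, Lemma 4.4.1).
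\item If $F\in L^2(\phi)$ and $f(z)=\int F(x)\phi(x-z)\,dx$, then $f$ is entire and $\E|F(\zeta)|^2=\pi^{-1}\int_\C|f|^2e^{-|z|^2}$ (Bargmann, 1961).
\end{enumerate}
In the lemmas, Assumption \ref{a:growth} holds, $\ell$ and $m$ are as in \eqref{eq:c}, and $N$ is large. Thus $p/s^2=N^{2\ell+o(1)}$ and $\sqrt s=N^{m+o(1)}$. The first two lemmas show that signals above $\lambda_*\sqrt L$ can be corrected and that signals below it can be disguised.

\begin{lemma}[Correction function]\label{lem:kernel}
There are functions $F_N(x)=x^2-1-K_N(x)$ such that
\begin{enumerate}[(a)]
\item $\E F_N(\zeta)=0$ and $p\,\E F_N(\zeta)^2=o(N)$;
\item $\|K_N\|_\infty+\|K_N'\|_\infty\le N^{1/4}e^{-\sqrt L}$;
\item $-1\le\E K_N(x+\zeta)\le(\lambda_*^2+o(1))L$ uniformly in $x\in\R$.
\end{enumerate}
\end{lemma}

For a signed measure $M$, write $M^\circ=M-M(\R)\delta_0$, where $\delta_x$ is the unit mass at $x$. Let $\mathsf U$ be the uniform law on $[-L,L]$. Put $\bar\phi=\mathsf U*\phi$ and $\omega=(p/s^2)\phi+\bar\phi/s$.

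\begin{lemma}[Disguise]\label{lem:mask}
Let $0<\lambda<\lambda_*$ and $x_N=\lambda\sqrt L$. There are $\varepsilon>0$ and signed measures $M_N$ on $[-L,L]$, of total variation at most $N^{-\varepsilon}$, such that
\[
\int\{(\delta_{x_N}-M_N)^\circ*\phi\}^2/\omega\le N^{-2\varepsilon}.
\]
\end{lemma}

\begin{lemma}[Pilot]\label{lem:pilot}
From $\lfloor N/L\rfloor$ observations one can estimate each coefficient vector in \eqref{eq:model} with error $O_P(N^{-1/4}L^{1/2})$, uniformly over $\mathcal P_N(s)$. Each estimate has norm at most $C_0$ and uses at most $s$ controls.
\end{lemma}

The last lemma concerns the following family. Let $p_1=\lfloor p/2\rfloor$. Let $d_+$ and $d_-$ be vectors supported on two fixed disjoint blocks of $p_1$ coordinates. Put
\[
v_\pm=\|d_\pm\|^2,\quad v=v_++v_-,\quad \gamma=2(d_++d_-),\quad \beta=d_+-d_-,\quad \tilde Z=2Z-1 .
\]
Under $P_{h,d}$, let $X\sim N(0,I_p)$ and $q(X)=\Lambda(X'\gamma)$. Given $(X,Z)$, with $J=X'\beta+h\tilde Z/\sqrt N$, draw a response $\tilde R$ in one of two ways:
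\[
\tilde R\sim N(J,1-v)\ \ \text{(Gaussian case)},\qquad P(\tilde R=\pm1)=\Lambda(\pm2J)\ \ \text{(binary case)}.
\]
Let $Q_h$ be the law of $N$ copies of $(\tilde Z,\tilde R)$ under $P_{h,0}$.

\begin{lemma}[Reduction]\label{lem:reduce}
Fix $\tau'\in(0,\tau)$ and either case. There are Markov kernels $\mathsf K_N$, appending controls to $(\tilde Z_i,\tilde R_i)_{i\le N}$, with the following property. For all $\rho_\pm\in[0,1]$ there is a prior on $d$ such that
\begin{enumerate}[(a)]
\item $d$ has at most $(\rho_++\rho_-+o(1))s$ nonzero entries, and $v_\pm\le2\tau/\sqrt N$;
\item for each fixed $h$, the prior mixture of $P_{h,d}^N$ is within $o(1)$ of $\mathsf K_NQ_{h+(\rho_+-\rho_-)\tau'}$ in total variation.
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Results}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Put $\bar h=4(\mu+2\tau+1)$. The set of alternatives shrinks as $\mu$ grows. We may therefore replace $\mu$ by $\max\{\mu,(1+\rho)\tau\}$, and then $\mu+1\le\bar h/4$.

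\medskip\noindent\textbf{Step 1.} We embed the Gaussian case in the LATE model. For $|h|\le\bar h/4$, let $e=\tilde R-X'\beta$ and $\kappa(e)=b_N+\bar h|e|/\sqrt N$, where $b_N\ge0$. Generate
\[
P(D=1|X,Z,\tilde R)=\Lambda(\tilde Z\kappa(e)),\qquad Y=\tilde R+\theta_0D .
\]
Let $f_z(e,j)$ be the density of $(e,D)$ given $Z=z$ and $X$. Then
\[
\log\frac{f_1(e,j)}{f_0(e,j)}=\frac{2he}{(1-v)\sqrt N}+(2j-1)\kappa(e).
\]
For $v\le1/2$ this gives $f_1(\cdot,1)\ge f_0(\cdot,1)$ and $f_0(\cdot,0)\ge f_1(\cdot,0)$. Assign the subdensity $f_0(\cdot,1)$ to treated always-takers, $f_1(\cdot,0)$ to untreated never-takers, and the two differences to compliers. This produces potential outcomes satisfying Assumption \ref{a:model}(i), as in Balke and Pearl (1997) and Kitagawa (2015).

The law of $|e|$ is free of $(Z,X)$. Hence $\E[D|Z,X]=(1+\tilde ZB)/2$ with $B=\E\tanh(\kappa(e)/2)$, and \eqref{eq:model} holds with $\xi=0$. When $h=v=b_N=0$ we have $B\le\bar h/(2\sqrt N)\le B_N$. So we can choose $b_N\in[0,2]$ to make $B=B_N$ at $h=v=0$. Then $B=B_N+O(1/N)$ whenever $v=O(N^{-1/2})$. The remaining parts of Assumption \ref{a:model} hold with $\mathcal U_0=\operatorname{span}(\gamma,\beta)$.In this family $R=\tilde R$, $A=2h/\sqrt N$ and $\sigma\to2$. Replacing $\kappa(e)$ by $\kappa(\tilde R)$ changes the law of the sample by at most $C\|\beta\|^2=o(1)$ in Kullback--Leibler divergence. After this replacement, $(Y,D)$ is generated from $(\tilde Z,\tilde R)$ by a kernel free of $(h,d)$.

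\medskip\noindent\textbf{Step 2.} Take positive $\tau'<\tau$, $\rho_0<1$ and $\rho_1<\rho$, and take $h\in(\mu,\mu+1)$. Apply Lemma \ref{lem:reduce} with $(h,\rho_+,\rho_-)$ equal to
\[
(0,\rho_0,0),\qquad(0,0,\rho_0),\qquad(h,0,\rho_1),\qquad(-h,\rho_1,0).
\]
For large $N$, the first two priors are supported on the null and the last two on $\mathcal A_N(\mu,\rho)$. Up to $o(1)$, the four mixtures are images under one kernel of $Q_{\pm h_0}$ and $Q_{\pm h_1}$, where $h_0=\rho_0\tau'<h_1=h-\rho_1\tau'$.

Let $W=N^{-1/2}\sum_i\tilde Z_i\tilde R_i$, which is $N(h,1)$ under $Q_h$. The likelihood ratio of $Q_{h_1}+Q_{-h_1}$ to $Q_{h_0}+Q_{-h_0}$ is proportional to $\cosh(h_1W)/\cosh(h_0W)$, which increases in $|W|$. By the Neyman--Pearson lemma, the average power of a valid test is at most $\Pi_{h_0}(h_1)+o(1)$. Now let $(\tau',\rho_0,\rho_1,h)\to(\tau,1,\rho,\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
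Steps 1--3 apply to both responses. Fix any sequence of laws in $\mathcal P_N(s)$. Condition on the pilot sample, on the event that its errors are at most $N^{-1/4}L$. This event has probability tending to one. The symbol $\tO$ hides powers of $L$.

All true and fitted indices in $X$ are Gaussian with bounded mean and variance, so their exponentials have bounded moments of every order. By H\"older's inequality, $\hat\psi,\hat t,\hat w$ have bounded fourth moments, and they converge in $L^2$ to $\psi,t,w$. The quantities $\Omega$, $\E t^2$ and $\E w^2$ are bounded away from zero. For the last of these, use $(\E r^2)^2\le\E[w^2]\,\E[r^2(|t|-1)^{-2}]$. It follows that $\hat\Omega$ and $\hat\Gamma$ are consistent, and that $\sqrt{N/\Omega}\,(\En\hat\psi-\E\hat\psi)$ is asymptotically standard normal.

\medskip\noindent\textbf{Step 1.} We express the bias as an inner product. Let $\Delta_z=g(z,X)-\hat g(z,X)$. Both $\Delta_z$ and $q-\hat q$ are $\tO(N^{-1/4})$ in every $L^k$ norm. Direct calculation gives
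\begin{gather*}
f_t:=\E[\hat t|X]=\frac{q-\hat q}{\hat q(1-\hat q)},\qquad
f_w:=\E[\hat w|X]=\frac q{\hat q}(1-\hat q)\Delta_1+\frac{1-q}{1-\hat q}\,\hat q\Delta_0,\\
\E\hat\psi-A=\E\big[f_t\{(1-\hat q)\Delta_1+\hat q\Delta_0\}\big]=\E[f_tf_w]+\tO(N^{-3/4}).
\end{gather*}
By Taylor's theorem, $f_t$ differs from the affine function $\gamma_0-\hat\gamma_0+X'(\gamma-\hat\gamma)$ by $\tO(N^{-1/2})$ in $L^2$. Project on the orthonormal functions $1,X_1,\dots,X_p$ to get
\begin{equation}\label{eq:bias}
\E\hat\psi-A=\E\hat t\;\E\hat w+\big\langle\E[X\hat t],\E[X\hat w]\big\rangle+\tO(N^{-3/4}).
\end{equation}
Put $\sigma_t^2=\E\hat t^2$, $\sigma_w^2=\E\hat w^2$ and $\vartheta^\pm=\sqrt{n/2}\,(\E[X\hat t]/\sigma_t\pm\E[X\hat w]/\sigma_w)$. Then $\|\vartheta^\pm\|=\tO(N^{1/4})$. The inner product in \eqref{eq:bias} equals $\sigma_t\sigma_w(\|\vartheta^+\|^2-\|\vartheta^-\|^2)/(2n)$.

\medskip\noindent\textbf{Step 2.} We show that $T^\pm$ is nearly a Gaussian vector with mean $\vartheta^\pm$. Let $\mathcal U$ be the span of $\mathcal U_0$ and the three fitted slope vectors. It has bounded dimension, is supported on $S\cup\hat S$, and contains $\vartheta^\pm$.

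The components of the $X_i$ orthogonal to $\mathcal U$ are independent of the residuals. The projection of $T^\pm$ on $\mathcal U^\perp$ is therefore exactly standard normal on that space.

Next, $\hat\sigma_t/\sigma_t$ and $\hat\sigma_w/\sigma_w$ are $1+O_P(N^{-1/2})$. Since $\E[r|Z,X]=0$, we have $\En[\hat t\hat w]=\tO_P(N^{-1/4})$, so $\|\epsilon^\pm\|^2=2n\{1+\tO_P(N^{-1/4})\}$. By Chebyshev's inequality, the projection of $T^\pm$ on $\mathcal U$ is $\vartheta^\pm+\tO_P(1)$. Adding and subtracting an independent standard normal vector in $\mathcal U$ gives
\[
T^\pm=\vartheta^\pm+\zeta^\pm+e^\pm,\qquad \zeta^\pm\sim N(0,I_p),\qquad e^\pm\in\mathcal U,\quad\|e^\pm\|=\tO_P(1).
\]

\medskip\noindent\textbf{Step 3.} Drop the superscript and split
\[
H=\sum_{j\in S\cup\hat S}(T_j^2-1)-\sum_{j\in S\setminus\hat S}K_N(T_j)+\sum_{j\notin S\cup\hat S}F_N(\zeta_j).
\]
The first sum is $\|\vartheta\|^2+\tO_P(N^{1/4})$. The third is $o_P(\sqrt N)$ by Lemma \ref{lem:kernel}(a). In the second, removing $e$ costs at most $\|K_N'\|_\infty\sqrt s\,\|e\|$, and what remains has standard deviation at most $\|K_N\|_\infty\sqrt s$. Both are $o_P(\sqrt N)$ by part (b). Hence
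\[
H^\pm=\|\vartheta^\pm\|^2-k^\pm+o_P(\sqrt N),\qquad k^\pm=\sum_{j\in S\setminus\hat S}\E K_N(\vartheta_j^\pm+\zeta).
\]
By part (c), $|k^+-k^-|\le|S|(\lambda_*^2+o(1))L$. Also $\En\hat t\,\En\hat w=\E\hat t\,\E\hat w+\tO_P(N^{-3/4})$. Combining these with \eqref{eq:bias},
\begin{equation}\label{eq:expand}
\sqrt N(\tilde A-A)=\sqrt\Omega\,\zeta_N+\Gamma\,\mathsf b_N+o_P(1),\qquad|\mathsf b_N|\le\tau|S|/s+o(1).
\end{equation}
Given the pilot, $\mathsf b_N$ is nonrandom and $\zeta_N$ is asymptotically standard normal.

\medskip\noindent\textbf{Step 4.} Validity follows from \eqref{eq:expand} and the continuity of $\cv$. On $\mathcal A_N(\mu,\rho)$, put $\varsigma=\sigma/\sqrt\Omega\ge1$ and $h=\mu-\rho\tau\ge\tau$. Since $\Gamma\le\sigma$, the power is at least $\Pi_{\varsigma\tau}(\varsigma h)-o(1)$.

As in Appendix \ref{pf:lower}, $\Pi_{\varsigma\tau}(\varsigma h)$ is the best average power for testing means $\pm\tau$ against $\pm h$ from a normal observation of variance $\varsigma^{-2}$. Adding noise cannot increase it, so it is at least $\Pi_\tau(h)$. Theorem \ref{thm:lower} gives the reverse inequality. \qed

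\subsection{Proof of Proposition \ref{prop:c}}\label{pf:c}
If $u$ is $(\ell,m)$-admissible, then $k^2u(z/k)$ is $(k^2\ell,k^2m)$-admissible for $k>0$. So $\lambda_*^2/(4\ell)$ is a nonincreasing function of $m/\ell$ alone, which proves monotonicity. Scaling also gives the following rule:
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{if an $(\ell',m')$-admissible function vanishes at $1$ and $m'/\ell'\le m/\ell$,}\\
\text{then $c\le1/(4\ell')$.}
\end{gathered}
\end{equation}
The function $u_0=\{y^2-(1-|x|)_+^2\}/2$ is $(1/4,0)$-admissible, so $c\le1$. It corresponds to hard thresholding.

\medskip\noindent\textbf{Step 1.} We construct the extremal function for $m=\infty$. Let $\mathcal D=\{x>0,\ \Re z^2>1/2\}$. Using the principal square root, define
\[
U(z)=-\Re\int_z^1\sqrt{1-\varsigma^2}\,d\varsigma\qquad\text{on }\mathcal D\setminus[1,\infty).
\]
It extends continuously by zero to $[1,\infty)$. Put $U(z)=U(-z)$ on $-\mathcal D$, and $U=|z|^2/2-\pi/8$ on the rest of the plane.

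On $\partial\mathcal D$ we have $1-z^2=\bar z^2$, so $U_x-iU_y=\bar z$ from both sides. At $z=1/\sqrt2$ both formulas equal $1/4-\pi/8$. Thus $U$ is $C^1$ across $\partial\mathcal D$. On the two sides of the slit, $U_y(x\pm i0)=\pm\sqrt{x^2-1}$. It follows that $U$ is subharmonic. It is negative on $(-1,1)$ and zero on the rest of $\R$.

In $\mathcal D$ we have $|1-z^2|\le|z^2|$ and $\Re(1-z^2)\le\Re z^2$. Since $2(\Re\sqrt\varsigma)^2=|\varsigma|+\Re\varsigma$, this gives $|\nabla U|\le|z|$ and $0\le U_x\le x$. Integrating horizontally from $\partial\mathcal D$ yields
\begin{equation}\label{eq:U}
y^2/2-\pi/8\le U(z)\le|z|^2/2-\pi/8 .
\end{equation}

\medskip\noindent\textbf{Step 2.} Let $u$ be $(\pi/8,m')$-admissible for some $m'$. On $\mathcal D\setminus[1,\infty)$, the function $u-U$ is subharmonic, bounded above by \eqref{eq:U}, and nonpositive on the boundary. By (F1), $u\le U$ there. On $[0,1/\sqrt2]$ the same inequality is part of \eqref{eq:adm}. So $u<0$ on $[0,1)$, and $c\ge1/(4\cdot\pi/8)=2/\pi$.

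\medskip\noindent\textbf{Step 3.} Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\eta\in(0,1)$, put $\chi(z)=\chi_0(\eta\log|z|)$. Its gradient is $O(\eta/|z|)$ and its Laplacian is $O(\eta/|z|^2)$. By Step 1, the Laplacian of $\chi U$ is at least $-C_1\eta$ for an absolute constant $C_1$. Therefore
\[
u_\eta=\frac{\chi U+C_1\eta y^2/2}{1+C_1\eta}
\]
is subharmonic and vanishes at $1$. It is $(\ell_\eta,m_\eta)$-admissible with $\ell_\eta=\pi/\{8(1+C_1\eta)\}$ and some finite $m_\eta$. As $\nu\downarrow1$ we have $m/\ell\to\infty$, so \eqref{eq:rule} gives $c(\nu)\to2/\pi$.

Now fix $\eta$ with $\ell_\eta>1/4$. For $k\in(0,1)$, the function $(1-k)u_0+ku_\eta$ is $((1-k)/4+k\ell_\eta,\ km_\eta)$-admissible. Taking $k$ small in \eqref{eq:rule} gives $c(\nu)<1$.

\medskip\noindent\textbf{Step 4.} Let $u$ be $(\ell,m)$-admissible with $u(\lambda)=0$. By (F1), $G(x)=\sup_y\{u(z)+\Re z^2/2\}$ is convex. For $k=\sqrt{2m}$,
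\[
G(\lambda/2)\le\lambda^2/4-\ell,\qquad G(\lambda)\ge\lambda^2/2,\qquad G(\lambda+k)\le m+(\lambda+k)^2/2 .
\]
Convexity gives $\ell\le\lambda^2/4+\lambda k/2\le(\lambda+k)^2/4$. Thus $\lambda_*\ge2\sqrt\ell-\sqrt{2m}$, which is the last claim. \qed

\subsection{Proof of Proposition \ref{prop:pre}}\label{pf:pre}
Validity and power of the stated test follow from \eqref{eq:expand} and $\sigma\ge\max\{\sqrt\Omega,\Gamma\}$. For $\mu<(1+\rho)\tau$, the constant test $\alpha$ attains the stated value.

For the bound, assume $\mu\ge(1+\rho)\tau$ as before. Use the binary case of Lemma \ref{lem:reduce} with $D=(1+\tilde R)/2$ and $h\ge0$, and let $Y$ be independent standard normal noise. Assumption \ref{a:model} holds with $b=4h/\sqrt N$ and no treatment effect. We have $B=0$ when $h=0$, and $\sqrt NB/\sigma\to h$ in general.

The choices $(0,\rho_0,0)$ and $(h,0,\rho_1)$ of Appendix \ref{pf:lower} reduce the problem to $Q_{h_0}$ against $Q_{h_1}$. The likelihood ratio increases in $W$, which is asymptotically $N(h_j,1)$ under $Q_{h_j}$. The power is thus at most $\Phi(h_1-h_0-z_{1-\alpha})+o(1)$. Take the same limits as before. \qed

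\subsection{Proof of Lemma \ref{lem:kernel}}
Fix $\lambda>\lambda_*$. We find $\varepsilon>0$ such that, for large $N$, (a) holds with $N^{1-\varepsilon}$ in place of $o(N)$, (b) with $N^{m-\varepsilon}$, and (c) with $\lambda^2L$. Letting $\lambda\downarrow\lambda_*$ slowly with $N$ then proves the lemma.

\medskip\noindent\textbf{Step 1.} We build a weight. Take an admissible $u$ with $u(\lambda_0)=0$ for some $\lambda_0\in(0,\lambda)$. Replacing $u$ by $\max u(\pm x\pm iy)$ makes it even in $x$ and in $y$. Define
\[
\bar u(x+iy)=\max\{u(x'+iy'):|x'|\le|x|,\ |y'|\le|y|\}.
\]
This function is upper semicontinuous and satisfies \eqref{eq:adm}. Given $z$, choose a maximizer $z'$ in the same closed quadrant. Then $\bar u(z+k)\ge u(z'+k)$ for all small $k\in\C$, with equality at $k=0$. So $\bar u$ is subharmonic.

By construction $\bar u\ge0$ where $|x|\ge\lambda_0$. Applying (F1) on the strip $0<y<1$ gives $\bar u\le(m+1/2)|y|$ for $|y|\le1$.

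Choose $\lambda_0<\lambda_1<\lambda_2<\lambda$. Set $\varkappa=\lambda_0/\lambda_1$ and $\eta=(1-\varkappa^2)/8$. Convolve $L\bar u(\varkappa z/\sqrt L)$ with a smooth radial probability density on the unit disc, which can only increase it. Add $\eta y^2$ and call the result $\varphi$. Let $\varphi^*(z)$ be the maximum of $\varphi$ on the unit disc around $z$. Then $\varphi$ is smooth, has Laplacian at least $2\eta$, and satisfies
\begin{equation}\label{eq:weight}
\begin{gathered}
\varphi\ge\eta y^2\ \text{ for }|x|\ge\lambda_1\sqrt L,\qquad\qquad\varphi^*\le C\sqrt L\ \text{ on }\R,\\
\varphi^*\le(1/2-2\eta)y^2+\min\{x^2/2-\ell L,\ mL\}+C\ \text{ on }\C .
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2.} We define the target. Consider the entire functions
\[
k_0(z)=z^2\int_{|\varsigma|\le\lambda_2\sqrt L}\sqrt\eta\,\phi\big(\sqrt\eta(z-\varsigma)\big)\,d\varsigma,\qquad f_0(z)=z^2-k_0(z).
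\]
On $\R$, $0\le k_0\le(\lambda_2^2+o(1))L$. Since $|\phi(x+iy)|=\phi(x)e^{y^2/2}$,
\[
|k_0(z)|\le C(L+y^2)e^{\eta y^2/2},\qquad|f_0(z)|\le|z|^2e^{\eta y^2/2}.
\]
Because $\lambda_2>\lambda_1$, the normal tail bound also gives, for all small enough $\varepsilon>0$,
\begin{equation}\label{eq:small}
|f_0(z)|\le N^{-3\varepsilon}(1+y^2)e^{\eta y^2/2}\qquad\text{for }|x|\le\lambda_1\sqrt L+1 .
\end{equation}
Note that $\lambda_1^2>\lambda_0^2\ge2\ell$ by \eqref{eq:adm}. We take $\varepsilon$ so small that $3\varepsilon<m$ and $2\ell+6\varepsilon<\lambda_1^2$.

\medskip\noindent\textbf{Step 3.} We make the target much smaller near the origin. Let $\chi(x)\in[0,1]$ be smooth, with $|\chi'|\le2$. Let it equal $0$ for $|x|\le\lambda_1\sqrt L$ and $1$ for $|x|\ge\lambda_1\sqrt L+1$. By (F3), \eqref{eq:weight} and \eqref{eq:small}, there is a function $v$ with
\[
\bar\partial v=f_0\,\bar\partial\chi,\qquad\int|v|^2e^{-2\varphi}\le CN^{-6\varepsilon}.
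\]
Then $f=\chi f_0-v$ is entire. Since $2\varphi-|z|^2\le-2\ell L+C$,
\begin{equation}\label{eq:fock}
\int|f|^2e^{-|z|^2}\le N^{-\lambda_1^2+o(1)}+CN^{-2\ell-6\varepsilon}\le CN^{-2\ell-6\varepsilon}.
\end{equation}
Apply the mean value inequality on unit discs to the entire function $f-f_0=(\chi-1)f_0-v$. This gives
\[
|f-f_0|\le CN^{-3\varepsilon}\big(e^{\varphi^*}+e^{\eta y^2}\big).
\]
By \eqref{eq:weight}, the function $k=z^2-f$ therefore satisfies
\begin{equation}\label{eq:k}
|k-k_0|\le N^{-2\varepsilon}\ \text{ on }\R,\qquad|k|\le CN^{m-3\varepsilon}e^{(1/2-2\eta)y^2}\ \text{ on }\C .
\end{equation}

\medskip\noindent\textbf{Step 4.} We invert the Gaussian convolution. For real $x$, put $K(x)=\E k(x+i\zeta)$. By \eqref{eq:k} and Cauchy's estimate, $|K|+|K'|\le CN^{m-3\varepsilon}$. For an independent copy $\zeta'$ of $\zeta$, the variable $\zeta+i\zeta'$ is rotation invariant. The mean value property then gives $\E K(x+\zeta)=k(x)$.

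So $F(x)=x^2-1-K(x)$ has Gaussian convolution $f$. By (F4) and \eqref{eq:fock}, $\E|F(\zeta)|^2\le CN^{-2\ell-6\varepsilon}$. Set $F_N=\Re\{F-\E F(\zeta)\}$. The constant subtracted is $o(1)$. Part (a) follows from $p=N^{1+2\ell+o(1)}$, part (b) from the bound on $K$, and part (c) from \eqref{eq:k}. \qed

\subsection{Proof of Lemma \ref{lem:mask}}
Work in $L^2(1/\omega)$, whose dual is $L^2(\omega)$. The functions $M^\circ*\phi$, with $M$ on $[-L,L]$ of total variation at most one, form a compact convex set. Let $\mathcal C$ be the sum of this set and the closed unit ball. It suffices to show that $\delta_{x_N}^\circ*\phi\in N^{-\varepsilon}\mathcal C$ for some $\varepsilon>0$ and all large $N$.

Suppose not. Then the inclusion fails along a subsequence with exponents $\varepsilon_N\to0$. Separation provides $F\in L^2(\omega)$ whose Gaussian convolution $f$ satisfies
\[
\sup_{|x|\le L}|f(x)-f(0)|+\Big(\int F^2\omega\Big)^{1/2}=1,\qquad f(x_N)-f(0)>N^{-\varepsilon_N}.
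\]
We have $\int\phi(\cdot-x)^2/\phi=e^{x^2}$, and $\phi(\cdot-x)\le2L\bar\phi$ for $|x|\le L-1$. The Cauchy--Schwarz inequality thus gives
\[
|f(x+iy)|\le e^{y^2/2}\min\Big\{\frac s{\sqrt p}\,e^{x^2/2},\ \sqrt{2Ls}\Big\}\qquad\text{for }|x|\le L-1 .
\]
In particular $|f(0)|\le N^{-\ell+o(1)}$, and $|f|\le2$ on $[-L,L]$.

The subharmonic functions $u_N(z)=L^{-1}\log|f(\sqrt Lz)|$ therefore satisfy \eqref{eq:adm} up to $o(1)$ on compact sets, and $u_N(\lambda)\to0$. By (F2), a subsequence converges to a subharmonic $u$ with $u(\lambda)\ge0$. The second inequality of \eqref{eq:adm} holds for $u$ almost everywhere, and hence everywhere by the sub-mean inequality.

For the first inequality, consider the two half-discs of radius one around a real point. On each, $u_N$ is at most $o(1)$ plus a constant times the harmonic measure of the semicircle. This bound passes to $u$ almost everywhere and tends to zero at the center. The sub-mean inequality gives $u\le0$ at the center.

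Thus $u$ is admissible and $u(\lambda)=0$, which contradicts $\lambda<\lambda_*$. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}
Let $n_0=\lfloor N/L\rfloor$. For each equation, minimize the squared error over an $N^{-1}$-net of the permitted coefficient vectors. The net can be chosen with log-cardinality $O(sL)$.

Let $\Delta$ be the error of a candidate, $f_\Delta$ the error of its regression function, and $V=(1,Z,X')'$. Then $|f_\Delta|\le|V'\Delta|$, and $V'\Delta/\|\Delta\|$ is uniformly sub-Gaussian. Since $\E\operatorname{Var}(Z|X)$ is bounded below, $\E(V'\Delta)^2\ge\|\Delta\|^2/C$. By the Cauchy--Schwarz inequality, at least half of this moment comes from the event that the true and candidate indices are bounded by a large constant. Hence $\E f_\Delta^2\ge\|\Delta\|^2/C$. Bernstein's inequality and a union bound extend this, with another constant, to the sample means over the whole net.

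The sample mean of $f_\Delta$ times the regression error is $\|\Delta\|\,O_P(\sqrt{sL/n_0})$, uniformly over the net. For the logit equations this is Bernstein's inequality again. For the linear equation, the sample mean of $V$ times the error is $O_P(\sqrt{L/n_0})$ in the maximum norm. This is because the part of $X$ orthogonal to $\mathcal U_0$ is Gaussian and independent of the error, and the rest of $V$ has bounded dimension. Finally, $\|\Delta\|_1\le\sqrt{2s+2}\,\|\Delta\|$.

Comparing the minimizer with the net point nearest the truth gives $\|\Delta\|=O_P(\sqrt{sL/n_0})$, which is the stated rate. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}
\noindent\textbf{Step 1.} We define the prior. Apply Lemma \ref{lem:mask} with $\lambda=\lambda_*\sqrt{\tau'/\tau}$. For $\varrho\in[0,1]$, let
\[
G_\varrho=\delta_0+\frac s{p_1}\big(\varrho\,\delta_{x_N}+|M_N|-\varrho M_N+N^{-\varepsilon}\mathsf U\big)^\circ .
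\]
For large $N$ this is a probability measure, and $G_0*\phi\ge(s^2/2p)N^{-\varepsilon}\omega$. Lemma \ref{lem:mask} therefore gives
\begin{equation}\label{eq:chi}
p_1\,\chi^2(G_\varrho*\phi,\ G_0*\phi)\le CN^{-\varepsilon}.
\end{equation}
Draw the $p_1$ entries of $\vartheta_\pm$ independently from $G_{\rho_\pm}$, and put $d_\pm=\vartheta_\pm/\sqrt{2N}$. In each block, $(\rho_\pm+o_P(1))s$ entries equal $x_N$. The other nonzero entries are bounded by $L$, and their expected number is at most $3sN^{-\varepsilon}$. Hence $\sqrt Nv_\pm\to\rho_\pm\tau'$ in probability.

The prior in the lemma is this product prior conditioned on (a), an event of probability $1-o(1)$. We may thus work with the product prior and discard the complementary event when needed.

\medskip\noindent\textbf{Step 2.} We reverse the order of sampling. Define $\tilde P_{h,d}$ as follows. First draw $(\tilde Z,\tilde R)$ from $P_{h',0}$, where $h'=h+\sqrt N(v_+-v_-)$. Then, with $\epsilon^\pm=\tilde Z\pm\tilde R$, draw the two blocks of $X$ independently from $N(\epsilon^\pm d_\pm,\ I-2d_\pm d_\pm')$. A leftover coordinate is standard normal.

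Put $a_\pm=X'd_\pm$. Use $(\epsilon^\pm)^2=1+\tilde R^2\pm2\tilde Z\tilde R$ and $\log\cosh x=x^2/2+O(x^4)$. In both cases, the log-likelihood ratios of $P_{h,d}$ and of $\tilde P_{h,d}$ with respect to $P_{0,0}$ each equal
\[
\epsilon^+a_++\epsilon^-a_--a_+^2-a_-^2+\frac v2(1-\tilde R^2)+\frac{h\tilde Z\tilde R}{\sqrt N},
\]
up to a remainder bounded by $CN^{-3/4}\{1+|\tilde R|+N^{1/4}(|a_+|+|a_-|)\}^4$. The bracket has bounded moments under both laws.

For densities $f$ and $\tilde f$, we have $(\sqrt f-\sqrt{\tilde f})^2\le(f+\tilde f)\log^2(f/\tilde f)$. So the squared Hellinger distance is $O(N^{-3/2})$ per observation, and the two samples are within $o(1)$ in total variation. At a further cost of $o(1)$, replace $h'$ by its limit $h+(\rho_+-\rho_-)\tau'$. The responses now have the law claimed in (b) and are independent of $d$.

\medskip\noindent\textbf{Step 3.} Condition on the responses and consider one block, dropping its sign. Rotate its $N$ rows by an orthogonal matrix with first row $\epsilon'/\|\epsilon\|$. The first row becomes $N(\|\epsilon\|d,\ I-2dd')$. Since $\|\epsilon\|=\sqrt{2N}+O_P(1)$ and $\|d\|\to0$, we may replace it by $T\sim N(\vartheta,I)$. The other rows are independent $N(0,I-\vartheta\vartheta'/N)$.

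We show that, in the mixture, these other rows may be replaced by standard normal rows. Let $\vartheta^*$ be an independent draw from the posterior of $\vartheta$ given $T$. Let $\mathcal E$ be the event that $\|\vartheta\|^2$ and $\|\vartheta^*\|^2$ are at most $4\tau\sqrt N$. The second moment bound, applied conditionally on $T$, bounds the cost of the replacement by
\[
o(1)+\Big(\E\Big[\mathbf 1_{\mathcal E}\Big\{\big(1-\langle\vartheta,\vartheta^*\rangle^2/N^2\big)^{-(N-1)/2}-1\Big\}\Big]\Big)^{1/2}.
\]
The integrand is bounded. It therefore suffices to prove $\langle\vartheta,\vartheta^*\rangle=o_P(\sqrt N)$.

Coordinates where either vector lies outside $\{0,x_N\}$ contribute $O_P(sN^{-\varepsilon}L^2)$. Among coordinates with $\vartheta_j=x_N$, an expected $o(s)$ have $T_j>x_N+L^{1/4}$. For the rest, the posterior probability of $x_N$ is at most
\[
C(s/p)\exp(x_N^2/2+x_NL^{1/4})\le N^{-1/2+o(1)},
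\]
because $\lambda^2\le4\ell$ by Proposition \ref{prop:c}. The total contribution is $o_P(sL)=o_P(\sqrt N)$, as required.

The rotated block now consists of a first row with independent $G_\varrho*\phi$ entries, followed by independent standard normal rows. By \eqref{eq:chi}, we may replace $G_\varrho$ by $G_0$. Doing so in both blocks and rotating back defines a kernel $\mathsf K_N$ that is free of $(h,\rho_+,\rho_-)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Communications on Pure and Applied Mathematics} 14.

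Cai, T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45.

Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Collier, O., L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

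H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.

Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6.

Ingster, Y., A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics} 4.

Javanmard, A. and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Annals of Statistics} 46.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

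Ma, Y. (2023). Identification-robust inference for the LATE with high-dimensional covariates. arXiv:2302.09756.

Noack, C. and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica} 92.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Smucler, E., L. Lanni and D. Masip (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. arXiv:2506.10449.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

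Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\endgroup
\end{document}
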